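\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}
\newcommand{\bC}{\bar C}
\newcommand{\bp}{\bar\psi}
\newcommand{\tx}{\tilde x}
\newcommand{\hr}{\hat r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Turnpike thresholds in compartmental epidemics]
{Turnpike thresholds for weak control of the transmission rate in compartmental epidemics with slowly waning immunity}
\author{Claude}
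\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J45, 49N20, 37N25, 92D30}
\keywords{Optimal Control, Turnpike Property, Compartmental Epidemics, Waning Immunity}

\begin{document}

\begin{abstract}
We consider endemic compartmental models with any number of infected classes, waning immunity and no births or deaths. The controls reduce the transmission rates without cancelling them, and the cost is linear in the infected and quadratic in the controls. We ask whether globally optimal solutions stay near the best equilibrium over long horizons (turnpike property). We assume that the waning rate $\rho$ is small, as well as the fraction $\ep$ by which the reproduction number is reduced at that equilibrium. The answer then depends on the squared coefficient of variation $\kappa$ of the generation time. If $\kappa<1$, as in the SEIRS model, the property holds when $\ep$ is below an explicit threshold of order $\rho$ and fails above it. In the SIRS model the threshold is of order $\sqrt\rho$. Both thresholds are sharp to leading order. If $\kappa>1$ the property holds for all small $\rho$ and $\ep$. For $\kappa<1$ and a fixed cost above the threshold, we also find the optimal value and describe the optimal solutions asymptotically as $\rho\to0$, on horizons of length at least $\rho^{-3}$. They sustain recurrent waves by a distancing policy which, to leading order, is strongest in the troughs and is lifted around the peaks.
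\end{abstract}

\maketitle

\section{Introduction}

When immunity is temporary an infection does not leave the population, and distancing policies have to be planned over long periods. A basic question is whether the best policy settles to a constant level. In control theory this behavior is called the turnpike property (\cite{TZ}). It underlies the study of optimal endemic steady states (\cite{GLN}) and the use of model predictive control for epidemics, where it has been checked numerically (\cite{MG}). On the other hand, Grass et al.\ \cite{Grass} found numerically, in a model with waning immunity and viral mutations, that it can be optimal to accept perpetual waves although the uncontrolled epidemic would settle down. The state equations make the problem nonconvex. Hence Pontryagin's principle and the frequency test of periodic control (\cite{BFG}) can rule out a steady state, but they do not show that it is globally optimal.

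We address the question in the vectorial setting of Freddi \cite{F}, namely
\begin{equation}\label{sys}
\begin{cases}
\dot s=-s\,(\bb-u)\cdot x+\rho r\\
\dot x=s\,(\bb-u)\cdot x\,\e_1+Mx\\
\dot r=\sigma\cdot x-\rho r
\end{cases}
\end{equation}
with the cost functional
\begin{equation}\label{J}
J=\int_0^{t_f}\Big(a\cdot x+\sum_{i=1}^nC_iu_i^2\Big)\,dt .
\end{equation}
Here
\begin{itemize}
\item $s$ and $r$ are the susceptible and the immune fractions of the population, and $x\in\R^n$ lists the infected classes;
\item $M$ and $\sigma$ describe progression and recovery, and $\rho$ is the waning rate;
\item $\bb$ is the vector of transmission rates, which the control $u$ reduces class by class.
\end{itemize}
We exclude deaths, and we suppose that the basic reproduction number $R_0$ exceeds $1$, that no control can cancel a transmission rate, and that $s$ and all $x_i$ are initially positive. In \cite{F} optimal solutions are shown to exist for every horizon and to be unique for short ones. Their behavior on long horizons is not studied there.

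Let $T$ be the mean of the generation time and $\kappa$ its squared coefficient of variation, and put
$$
\delta=\rho\,T(R_0-1),\qquad D=\frac1{R_0-1}+\frac{1+\kappa}2 .
$$
Let $\ep$ be, to leading order, the fraction by which $R_0$ is reduced at the best equilibrium. It is proportional to the cost of one infection. For small $\rho$ and $\ep$, with no restriction on their ratio, we prove the following (Theorems \ref{steady} and \ref{unsteady}).
\begin{itemize}
\item If $\kappa<1$, as in every SEIRS model, the turnpike property holds for $\ep$ below $(1+o(1))D^2\delta/(1-\kappa)$ and fails above a value of the same form.
\item If only the first class transmits, as in the SIRS model, then $\kappa=1$ and the threshold is $(1+o(1))D\sqrt\delta$.
\item If $\kappa>1$, the turnpike property holds for all small $\rho$ and $\ep$.
\end{itemize}
For $\kappa<1$ and a fixed cost above the threshold we then solve the problem asymptotically as $\rho\to0$, for $t_f\ge\rho^{-3}$ (Theorem \ref{shape}). For most of the time every optimal solution follows a cycle of a planar oscillator which is the same for all models. The limit control is a decreasing function of prevalence and vanishes around each peak. The borderline case $\kappa=1$ is covered only when the first class alone transmits.

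The role of $\kappa$ has a simple explanation. Near equilibrium the growth rate of the infection is a concave function of $s$ if $\kappa<1$ and a convex one if $\kappa>1$ (compare \cite{WL}). Its time average is zero. For $\kappa<1$ oscillations therefore raise the mean of $s$ and lower the mean incidence, which is about $\rho(1-s)$. This gain competes with the cost of keeping a damped oscillation alive.

Several of our tools are classical. Endemic models with slow renewal of susceptibles are weakly damped oscillators (\cite{SS}), whose damping depends on the distribution of the stages of infection (\cite{Lloyd}). We use a Volterra type Lyapunov function as in \cite{GLS}, and occupation measures as in the averaging theory of control problems (\cite{GR}). The main new step is a set of three balance laws (Proposition \ref{laws}) that hold for \emph{every} admissible control, with errors that are small relative to its mean square deviation from the equilibrium control. They yield global optimality up to the threshold.

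\section{The optimal control problem}

We write $\one=(1,\dots,1)$ and keep the following data fixed.
\begin{itemize}
\item $M=(m_{ij})$ is lower triangular, with $m_{ii}<0$ and $m_{ij}\ge0$ for $i>j$, and $\sigma=-M^\top\one\ge0$.
\item The vector $\tau=-M^{-1}\e_1$ of the mean times spent in the classes has positive entries. Moreover $\bb\ge0$ and $R_0=\bb\cdot\tau>1$.
\item Controls are measurable and take values in $K=\prod_i[0,\bar u_i]$. The set $\mathcal I=\{i:\bar u_i>0\}$ is nonempty, $\bar u_i<\bb_i$ for $i\in\mathcal I$, and all $C_i$ are positive.
\item The initial state satisfies $s_0>0$, $x_{0i}>0$ for all $i$, $r_0\ge0$ and $s_0+\one\cdot x_0+r_0=1$.
\end{itemize}
The parameters that vary are $\rho>0$ and $a\in[0,\infty)^n\setminus\{0\}$.

By \cite[Theorems 2.1 and 3.1]{F}, each control determines a unique solution of \eqref{sys}, with $s,x_i>0$, $r\ge0$ and $s+\one\cdot x+r=1$, and $J$ attains its minimum, which we call $V(t_f)$. (The bounds on the size of the coefficients in \cite{F} amount to a choice of the time unit.) We denote the incidence by $F=s(\bb-u)\cdot x$.

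The generation time has density $t\mapsto\bb\cdot\exp(tM)\e_1/R_0$. Its mean $T$ and its variance $\kappa T^2$ are thus given by
$$
T=\frac{\bb\cdot M^{-2}\e_1}{R_0},\qquad (1+\kappa)T^2=-\frac{2\,\bb\cdot M^{-3}\e_1}{R_0}.
$$
With $\delta$ and $D$ as in the introduction, we set
\begin{equation}\label{const}
\bC=\frac{R_0^2}{\sum_{i\in\mathcal I}\tau_i^2/C_i},\qquad
\hat u_i=\frac{\bC\tau_i}{R_0C_i}\quad(i\in\mathcal I),\qquad
\ep=\frac{\rho\,a\cdot\tau}{2R_0\bC},\qquad \omega=\delta+\ep,
\end{equation}
and $\hat u_i=0$ for $i\notin\mathcal I$.

From now on $\omega$ is small. The letters $c,C$ denote positive constants depending only on the fixed data, and so do the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\omega$, uniformly in $t_f$ and in the control.

\subsection{The optimal equilibrium}
Let $R(u)=(\bb-u)\cdot\tau$ and $\rho'=\rho/(1+\rho\,\one\cdot\tau)$. A constant control with $R(u)>1$ has the endemic equilibrium
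$$
s=1/R(u),\qquad F=\rho'(1-s),\qquad x=F\tau,\qquad r=F/\rho .
$$
If $R(u)\le1$ there is only the disease free equilibrium. The corresponding running cost is
$$
j(u)=\rho'\,a\cdot\tau\,\big(1-1/R(u)\big)^++\sum_iC_iu_i^2 .
$$
The first term has Lipschitz constant $O(\ep)$ on $K$, so every minimizer of $j$ is $O(\ep)$. Near $0$ that term is smooth, has negative partial derivatives and has Hessian $O(\ep)$. Hence $j$ has a unique minimizer $u^\circ$, and
\begin{equation}\label{stat}
2C_iu_i^\circ=\rho'\,(a\cdot\tau)\,\tau_i/R(u^\circ)^2\qquad(i\in\mathcal I).
\end{equation}
We write $s^\circ,x^\circ,r^\circ,F^\circ,j^\circ$ for the values at this equilibrium. We say that the \emph{turnpike property} holds if
$$
\int_0^{t_f}\big(|s-s^\circ|^2+|x-x^\circ|^2+|u-u^\circ|^2\big)\,dt
$$
is bounded over all horizons $t_f$ and all optimal solutions. In that case $V(t_f)/t_f\to j^\circ$.

\begin{remark}\label{conv}
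In the propositions and in all proofs we compute $T$, $\delta$ and the quantities \eqref{const} with $\beta^\circ=\bb-u^\circ$, $R(u^\circ)$ and $\rho'$ in place of $\bb$, $R_0$ and $\rho$. This changes them by factors $1+O(\omega)$, which does not affect the statements of the theorems. By \eqref{stat} we then have exactly
$$
\delta=TF^\circ/s^\circ,\qquad s^\circ\tau\cdot\hat u=1,\qquad u^\circ=\ep\hat u .
$$
We keep the original $\kappa$ and $D$, and write $\kappa^\circ=\kappa+O(\omega)$ for the value of $\kappa$ computed with $\beta^\circ$.
\end{remark}

\subsection{The excess cost}
For a function $\phi$ on $[0,t_f]$ let $\av{\phi}=t_f^{-1}\int_0^{t_f}\phi\,dt$ and $\|\phi\|^2=\av{|\phi|^2}$. Given any control, define
$$
y=\frac s{s^\circ}-1,\qquad \psi_i=s^\circ\tau_i(u_i-u_i^\circ),\qquad \bp=\sum_i\psi_i,\qquad m=\|\psi\|^2+\frac1{\delta t_f}.
$$
Since $u\ge0$, we have $\psi_i\ge-\ep$ and $\bp\ge-\ep$. The last term in $m$ absorbs boundary terms: if $|\phi|\lesssim1/\delta$, then $\av{\dot\phi}=O(m)$.

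Averaging \eqref{sys} gives $\av x=\av F\tau+O(1/t_f)$, and then $\av F=F^\circ-\rho's^\circ\av y+O(1/t_f)$. Moreover $|a|\lesssim\ep/\delta$, and $u-(\ep+\bp)\hat u$ is orthogonal to $\hat u$ for the scalar product with weights $C_i$. Therefore
\begin{equation}\label{excess}
\frac{J/t_f-j^\circ}{\bC}=\|\bp\|^2+N-2\ep\av{y-\bp}+O\Big(\frac{\ep}{\delta t_f}\Big),
\end{equation}
where
$$
N=\frac1{\bC}\sum_iC_i\|u_i-(\ep+\bp)\hat u_i\|^2,\qquad \|\bp\|^2+N\asymp\|\psi\|^2 .
$$
The problem is thus to find how large $\av{y-\bp}$ can be in terms of $\|\psi\|$.

\section{A priori estimates}

In this section and the next the control is arbitrary.

\subsection{Normalized variables}
Let $w=-s^\circ(M^\top)^{-1}\beta^\circ$, so that $w\ge0$ and $w_1=1$. The set $\cA=\{i:w_i>0\}$ consists of the classes that transmit or lead to a transmitting class. If $i\in\cA$ and $m_{ij}>0$, then $j\in\cA$. For $i,j\in\cA$ put
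$$
h_i=w_i\tau_i,\qquad \pi_j=s^\circ\beta_j^\circ\tau_j,\qquad q_{ij}=w_im_{ij}\tau_j .
$$
With all sums taken over $\cA$, the definitions give
\begin{equation}\label{sums}
\sum_ih_i=T,\qquad\sum_j\pi_j=1,\qquad\sum_jq_{ij}=-(\e_1)_i,\qquad\sum_iq_{ij}=-\pi_j .
\end{equation}
The matrix $Q_{ij}=(q_{ij}+(\e_1)_i\pi_j)/h_i$ is irreducible, is nonnegative off the diagonal, and satisfies $Q\one=0$ and $h^\top Q=0$. Hence
\begin{equation}\label{gap}
\sum_ih_i\phi_i(Q\phi)_i=-\frac12\sum_{i,j}h_iQ_{ij}(\phi_i-\phi_j)^2\le-c|\phi|^2\qquad\text{if }h\cdot\phi=0 .
\end{equation}

For $i\in\cA$ let $z_i=x_i/x_i^\circ$. We split $z$ into a size and a shape by setting
$$
Z=\frac{h\cdot z}T,\qquad \zeta=\frac zZ-\one,
$$
so that $h\cdot\zeta=0$. We also write
$$
\tx=x-x^\circ,\qquad f=\frac F{F^\circ}=(1+y)(\pi-\psi)\cdot z,\qquad
\hr=\frac r{r^\circ}=1-\frac{s^\circ y+\one\cdot\tx}{r^\circ},
$$
and $\Delta=|y|+|\zeta|+|\tx|+|\psi|$. Note that $\psi$ vanishes outside $\cA$. The equation for $x$ gives $h_i\dot z_i=\sum_jq_{ij}z_j+(\e_1)_if$. From \eqref{sys} and \eqref{sums} we obtain
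\begin{gather}
T\dot y=\delta(\hr-f),\qquad T\dot Z=\lambda Z,\qquad \dot{\tx}=M\tx+F^\circ(f-1)\e_1,\label{yZ}\\
\dot\zeta=Q\zeta+\lambda\Big(\frac{\e_1}{h_1}-\frac{\one+\zeta}T\Big),\label{zeta}
\end{gather}
where
\begin{equation}\label{lambda}
\lambda=\frac{f-\pi\cdot z}Z=y(1+\pi\cdot\zeta)-(1+y)\,\psi\cdot(\one+\zeta).
\end{equation}

\begin{proposition}\label{point}
At all times $s\ge c$, $f\asymp Z\lesssim1/\delta$, and $z_i\asymp Z$ for $i\in\cA$. Moreover $Z(0)\asymp1/\delta$.
\end{proposition}

\begin{proof}
The function $s-R_0^{-1}\log s-R_0^{-1}\bb\cdot M^{-1}x$ has derivative
$$
\rho r\Big(1-\frac1{R_0s}\Big)-\frac{u\cdot x}{R_0}.
$$
It is bounded where $s\ge1/R_0$ and nonincreasing elsewhere, so $s\ge c$.

It follows that $x_\cA=(x_i)_{i\in\cA}$ solves $\dot x_\cA=B(t)x_\cA$ with $B_-\le B(t)\le B_+$, where $B_\pm$ are fixed irreducible Metzler matrices. For $t\ge1$,
$$
\exp(B_-)\,x_\cA(t-1)\le x_\cA(t)\le\exp(B_+)\,x_\cA(t-1),
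$$
and $\exp(B_-)$ has positive entries. Thus the components of $x_\cA(t)$ are comparable. For $t\le1$ they all lie in $[c,1]$. The other claims follow from $F\asymp\bb\cdot x$ and $x_i^\circ\asymp\delta$.
\end{proof}

In particular $\Delta\lesssim1$, $|\lambda|\lesssim|y|+|\psi|$, and
\begin{equation}\label{approx}
\hr-f=1-Z+O\big((1+Z)\Delta\big),\qquad \lambda=y+O\big(|y||\zeta|+|\psi|\big).
\end{equation}

Let $g(t)=t-1-\log t\ge0$ and consider the energy
\begin{equation}\label{W}
W=g(1+y)+\frac\delta T\sum_ih_ig(z_i)=g(1+y)+\delta g(Z)+\frac\delta T\sum_ih_ig(1+\zeta_i).
\end{equation}
We have $W(0)\asymp1$. Put
$$
\cG=\sum_{i>j}q_{ij}\,g\Big(\frac{z_j}{z_i}\Big)+\sum_j\pi_j\,g\Big(\frac{(1+y)z_j}{z_1}\Big)\ge0 .
$$
By \eqref{sums} the logarithms of the $z_i$ cancel in $\cG$, and
$$
\frac d{dt}\sum_ih_i\log z_i=\cG+\log(1+y)-(1+y)\frac{\psi\cdot z}{z_1}.
$$
Together with \eqref{yZ}, this yields the exact identity
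\begin{equation}\label{Wdot}
\frac T\delta\dot W=-\frac{y\,(s^\circ y+\one\cdot\tx)}{r^\circ(1+y)}-g\Big(\frac1{1+y}\Big)-\cG+(1+y-z_1)\frac{\psi\cdot z}{z_1}.
\end{equation}

\subsection{Second moments}

\begin{proposition}\label{second}
We have
$$
\av{(1+Z)\Delta^2}+\delta\|Z-1\|^2\lesssim\frac m\delta,\qquad \|\tx\|^2+\|\dot y\|^2\lesssim m .
$$
\end{proposition}

\begin{proof}
Let $k\in\{2,4\}$ and $l\in\{0,1\}$. Multiplying the first equation in \eqref{yZ} by $y^k/\delta$ and averaging, we get $\av{fy^k}=\av{\hr y^k}+O(m)$. Next, if $|\cdot|_h$ is the Euclidean norm with weights $h_i$, then \eqref{gap}--\eqref{zeta} and the boundedness of $\zeta$ give
$$
\frac d{dt}\big(Z^l|\zeta|_h^k\big)\le Z^l\big(-c|\zeta|^k+C|\lambda||\zeta|^{k-1}\big).
$$
Using $f\asymp Z$ in the first relation and Young's inequality in the second, we find
\begin{equation}\label{weights}
\av{Zy^k}\lesssim\av{y^k}+m,\qquad \av{Z^l|\zeta|^k}\lesssim\av{Z^l\lambda^k}+m .
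\end{equation}
Set $X=\|y\|^2+m/\delta$. Since $Z\lesssim1/\delta$, \eqref{weights} implies
$$
\av{(1+Z)(y^2+|\zeta|^2+|\psi|^2)}\lesssim X .
$$
As $M$ is stable and $|f-1|\lesssim|Z-1|+|y|+|\zeta|+|\psi|$, the equation for $\tx$ gives
$$
\|\tx\|^2\lesssim\delta^2\|Z-1\|^2+\delta X .
$$
We also have $(f-\hr)(Z-1)\ge c(Z-1)^2-C\Delta^2$. This follows from $f\asymp Z$ for large $Z$, and from \eqref{approx} for bounded $Z$. Averaging the identity
$$
T\frac d{dt}\big(y(Z-1)\big)=\delta(\hr-f)(Z-1)+y\lambda Z
$$
we deduce $\delta\|Z-1\|^2\lesssim X+\delta\|\tx\|^2$. Combining these bounds,
$$
\av{(1+Z)\Delta^2}+\delta\|Z-1\|^2\lesssim X,\qquad\|\tx\|^2+\|\dot y\|^2\lesssim\delta X .
$$
Finally we average \eqref{Wdot}. Since $W\ge0$ and $W(0)\lesssim1$,
$$
\|y\|^2\lesssim\|y\|\|\tx\|+\|\psi\|\big(\|Z-1\|+\|\Delta\|\big)+m\lesssim\sqrt\delta\,X+\sqrt{mX/\delta}+m .
$$
Hence $X\lesssim m/\delta$.
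\end{proof}

\subsection{Large oscillations}
A large oscillation can be maintained at low cost only by raising transmission during the outbreaks. The constraint $u\ge0$ leaves little room for this, as the next estimate shows.

\begin{proposition}\label{tails}
We have
$$
\av{y^4}+\av{|\zeta|^4}\lesssim\omega\|y\|^2+m,\qquad \av{Z|\psi|^2}+\delta\av{Z^2\Delta^2}=o(m/\delta).
$$
\end{proposition}

\begin{proof}
Let $\Gamma=\delta(Z-1)\log Z$ if $Z\ge1$, and $\Gamma=\min\{1,\delta(Z-1)\log Z\}$ if $Z<1$. Let $|\cdot|_*$ be a Euclidean norm for which $M$ is strictly dissipative. We claim that
\begin{align*}
(T/\delta)\,\dot W&\le-cy^2+C(|x|^2+\delta+|\psi|+\ep Z),\\
T\tfrac d{dt}(y\log Z)&\le-c\,\Gamma+C(y^2+|x|^2+\delta+|\psi|),\\
T\tfrac d{dt}|x|_*^2&\le-c|x|^2+C(\delta+\Gamma/|\log\delta|),\\
(T/\delta)\,\dot y&\le-cZ+C .
\end{align*}
The first inequality follows from \eqref{Wdot} and $\psi_i\ge-\ep$, and the fourth from \eqref{yZ}. For the third, $F^2\lesssim\delta^2Z^2$ is $O(\delta)$ if $Z\le\delta^{-1/2}$, and otherwise $\delta^2Z^2\lesssim\delta Z\lesssim\Gamma/|\log\delta|$.

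The left side of the second inequality is $\delta(\hr-f)\log Z+y\lambda$. Its first term is at most $-c\,\Gamma$ if $Z$ is large, or if $Z$ is small and $\hr\ge1/2$. For $Z$ in a compact subset of $(0,\infty)$, both this term and $\Gamma$ are $O(\delta)$. If $Z$ is small and $\hr<1/2$, the term is at most $\delta f|\log Z|\lesssim\delta$, while $\Gamma\le1\lesssim y^2+|x|^2$. This proves the claim.

Now choose $c_0>0$ small and then $L$ large, and define
$$
\cL=W+c_0\,\delta\,y\log Z+L\big(\delta|x|_*^2+\ep y\big),\qquad \cD=y^2+|x|^2+\Gamma .
$$
For small $\omega$ the claim gives $(T/\delta)\dot\cL\le-c\cD+C(\omega+|\psi|)$. Since $|\log Z|\le1+g(Z)$ and $g(Z)\le(Z-1)\log Z$, we also have
\begin{equation}\label{equiv}
W/2-C\omega\le\cL\le2W+C\omega,\qquad\min\{\cL,1\}\lesssim\cD+\omega .
\end{equation}
Hence there is a constant $L_1$ such that
\begin{equation}\label{lyap}
\min\{\cL,1\}\lesssim\cD\quad\text{and}\quad\frac T\delta\dot\cL\le-c\cD+C|\psi|\qquad\text{wherever }\cL\ge L_1\omega .
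\end{equation}

Multiply the last inequality by $\chi=(\min\{\cL,1\}-L_1\omega)^+$ and average. As $\av{\chi\dot\cL}\ge-C/t_f$ and $\chi^2\lesssim\chi\cD$, we obtain $\av{\chi\cD}\lesssim\av{\chi\cD}^{1/2}\|\psi\|+m$. Thus $\av{\chi\cD}\lesssim m$.

By \eqref{W} and \eqref{equiv}, $y^2+\delta Z\lesssim\chi+\omega$. So $y^4\lesssim\chi\cD+\omega y^2$, and the first assertion follows with the help of \eqref{weights}. Next fix $\eta>0$ and take $\omega$ small in terms of $\eta$. Where $\delta Z>\eta$ we have $\chi\cD\gtrsim\eta^2|\log\delta|$. Splitting the averages according to whether $\delta Z>\eta$, and using Proposition \ref{second},
$$
\av{Z|\psi|^2}+\delta\av{Z^2\Delta^2}\lesssim\Big(\eta+\frac1{\eta^2|\log\delta|}\Big)\frac m\delta .
$$
Since $\eta$ is arbitrary, the second assertion follows.
\end{proof}

\begin{remark}\label{smallpsi}
In the construction of $\cL$, the number $\ep$ served only as an upper bound for $-\psi_i$. If $|\psi|\lesssim\delta$, it can be replaced by a multiple of $\delta$. Then \eqref{equiv} and \eqref{lyap} hold with $\delta$ in place of $\omega$.
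\end{remark}

\section{Balance laws}

The shape $\zeta$ relaxes quickly to a multiple of $y$, which we now compute. For $i\in\cA$ let $\ell_i=(M^{-2}\e_1)_i/\tau_i$ be the mean age of infection in class $i$. From the definitions,
\begin{equation}\label{ages}
\sum_jq_{ij}\ell_j=-h_i,\qquad\pi\cdot\ell=T,\qquad 2\,h\cdot\ell=(1+\kappa^\circ)T^2 .
\end{equation}
Hence the vector $\bar\zeta=\frac{1+\kappa^\circ}2\one-\ell/T$ satisfies
$$
h\cdot\bar\zeta=0,\qquad Q\bar\zeta=\frac\one T-\frac{\e_1}{h_1},\qquad\pi\cdot\bar\zeta=-\frac{1-\kappa^\circ}2 .
$$
By \eqref{zeta} and \eqref{approx}, the difference $\xi=\zeta-y\bar\zeta$ solves
\begin{equation}\label{xi}
\dot\xi=Q\xi+O\big(|y||\zeta|+|\psi|+|\dot y|\big),\qquad h\cdot\xi=0 .
\end{equation}
Therefore \eqref{gap}, \eqref{weights} and Propositions \ref{second} and \ref{tails} give
\begin{equation}\label{xib}
\|\xi\|^2\lesssim\omega\|y\|^2+m=o(m/\delta),\qquad\|\zeta\|^2\lesssim\|y\|^2+m .
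\end{equation}

\begin{proposition}\label{laws}
For every control and every horizon the following hold.
\begin{enumerate}
\item (Growth.) $\av\lambda=(T/t_f)\log\big(Z(t_f)/Z(0)\big)\le C/t_f$, and
\begin{equation}\label{I}
\av{y-\bp}=\frac{1-\kappa}2\|y\|^2+\av\lambda+O\big(\sqrt\omega\,\|y\|^2+\sqrt m\,\|y\|+m\big).
\end{equation}
In particular, the error term is $o(m/\delta)$.
\item (Energy.) There is a function $\cR$ with $\av{|\cR|}=o(m/\delta)$ such that
\begin{equation}\label{II}
\frac T\delta\dot W=(1-Z)\bp-Dy^2+\cR .
\end{equation}
\item (Equipartition.) We have
\begin{equation}\label{III}
\delta\|Z-1\|^2=\|y\|^2+o(m/\delta),\qquad\av{(1-Z)y}=O(m/\delta).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The statement on $\av\lambda$ follows from \eqref{yZ} and Proposition \ref{point}. By \eqref{lambda},
$$
\lambda=y-\bp-\frac{1-\kappa^\circ}2y^2+y\,\pi\cdot\xi+O\big(|\psi|(|y|+|\zeta|)\big).
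$$
Now average and use \eqref{xib}.

(2) By Proposition \ref{point} the arguments of $g$ in $\cG$ stay in a compact subset of $(0,\infty)$. Thus
$$
2\cG=\sum_{i,j}q_{ij}(\zeta_j-\zeta_i)^2+\sum_j\pi_j(y+\zeta_j-\zeta_1)^2+O(|y|^3+|\zeta|^3).
$$
At $\zeta=y\bar\zeta$, by \eqref{sums} and \eqref{ages}, the two sums are $y^2/T^2$ times
$$
(1+\kappa^\circ)T^2-\ell_1^2-\sum_j\pi_j\ell_j^2\qquad\text{and}\qquad\sum_j\pi_j\ell_j^2-T^2+\ell_1^2,
$$
respectively. They add up to $\kappa^\circ y^2$. Moreover $g(1/(1+y))=y^2/2+O(|y|^3)$ and $s^\circ/r^\circ=1/(R_0-1)+O(\omega)$. Hence \eqref{Wdot} takes the form \eqref{II} with
\begin{equation}\label{R}
|\cR|\lesssim\omega y^2+(|y|+|\zeta|)\big(y^2+|\zeta|^2+|\xi|+|\tx|\big)+(1+Z)\Delta|\psi| .
\end{equation}
Each term has mean $o(m/\delta)$ by the Cauchy--Schwarz inequality, \eqref{xib} and Propositions \ref{second} and \ref{tails}. For the last term the inequality is used with the weight $1+Z$.

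(3) By \eqref{yZ} and \eqref{approx},
\begin{align*}
T\frac d{dt}\Big(y(Z-1)+\frac{y^3}{3\delta}\Big)&=(\hr-f)\big(\delta(Z-1)+y^2\big)+y\lambda Z\\
&=y^2-\delta(Z-1)^2+O\Big((1+Z)\Delta\big(\delta|Z-1|+y^2+|\psi|\big)\Big).
\end{align*}
The left side has mean $O(m)$. Up to a constant, the mean of the error is at most
$$
\delta\,\|(1+Z)\Delta\|\,\|Z-1\|+\av{(1+Z)\Delta^2}^{1/2}\av{(1+Z)(y^4+|\psi|^2)}^{1/2}.
$$
This is $o(m/\delta)$ by \eqref{weights} and Propositions \ref{second} and \ref{tails}. Finally $\av{(\hr-f)y}=O(m)$ by \eqref{yZ}, and the last assertion follows from \eqref{approx} and Proposition \ref{second}.
\end{proof}

If only the first class transmits, that is, if $\bb_i=0$ for $i\ge2$, then $\cA=\{1\}$, $\zeta=0$ and $\kappa=1$. In this case \eqref{lambda} improves \eqref{I} to the exact relation
\begin{equation}\label{Iexact}
\av{y-\bp}=\av{y\bp}+\av\lambda .
\end{equation}

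\section{The turnpike property}

We define the threshold
$$
\ep_*=\begin{cases}
D^2\delta/(1-\kappa)&\text{if }\kappa<1,\\
D\sqrt\delta&\text{if only the first class transmits},\\
+\infty&\text{if }\kappa>1 .
\end{cases}
$$

\begin{theorem}\label{steady}
Let the data be as in Section 2 and fall in one of these three cases. For every $\eta\in(0,1)$ there is $\omega_0>0$ such that the turnpike property holds whenever $\delta+\ep\le\omega_0$ and $\ep\le(1-\eta)\ep_*$.
\end{theorem}

\begin{proof}
We first show that every control satisfies
\begin{equation}\label{key}
2\ep\av{y-\bp}\le(1-\eta)\|\bp\|^2+o(m).
\end{equation}
Put $\phi_1=\delta(1-Z)$ and $\phi_2=\sqrt\delta\,y$. Since $\av{\dot W}\ge-C/t_f$, the laws \eqref{II} and \eqref{III} give
\begin{equation}\label{gram}
\begin{gathered}
\av{\phi_1\bp}\ge D\|\phi_2\|^2+o(m),\\
\|\phi_1\|^2=\|\phi_2\|^2+o(m),\qquad\av{\phi_1\phi_2}=o(m).
\end{gathered}
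\end{equation}

\smallskip
{\bf The case $\boldsymbol{\kappa<1}$.} By \eqref{gram},
$$
0\le\|\bp-D\phi_1\|^2\le\|\bp\|^2-D^2\delta\|y\|^2+o(m).
$$
As $\ep(1-\kappa)\le(1-\eta)D^2\delta$, inequality \eqref{key} follows from \eqref{I}.

\smallskip
{\bf The case in which only the first class transmits.} By \eqref{gram},
$$
0\le\|\bp-D\phi_1-D\phi_2\|^2\le\|\bp\|^2-2D\sqrt\delta\,\av{y\bp}+o(m).
$$
As $\ep\le(1-\eta)D\sqrt\delta$, inequality \eqref{key} follows from \eqref{Iexact}.

\smallskip
{\bf The case $\boldsymbol{\kappa>1}$.} For small $\omega$, \eqref{I} and Young's inequality give $\av{y-\bp}\le Cm$, and \eqref{key} follows because $\ep\le\omega$.

\smallskip
Inserting \eqref{key} into \eqref{excess} we obtain, for small $\omega$ and every control,
$$
J-t_fj^\circ\ge c\,\eta\int_0^{t_f}|\psi|^2\,dt-\frac C\delta .
$$
Consider now the constant control $u^\circ$, for which $m=1/(\delta t_f)$. By \eqref{equiv} and \eqref{lyap} we have $W\lesssim1$ at all times, so that $|\log Z|\lesssim1/\delta$ and $\av\lambda=O(m)$. Then \eqref{excess}, \eqref{I} and Proposition \ref{second} give $J-t_fj^\circ\lesssim\delta^{-2}$ for this control.

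Consequently $t_fm$ is bounded for optimal controls, independently of $t_f$. By Proposition \ref{second}, so are $t_f\|y\|^2$ and $t_f\|\tx\|^2$.
\end{proof}

\section{Failure of the turnpike property}

\subsection{The limit oscillator}
Let $P=y/\sqrt\delta$, and let a prime denote differentiation with respect to $\theta=\sqrt\delta\,t/T$. By \eqref{yZ},
\begin{equation}\label{scaled}
P'=\hr-f,\qquad Z'=\frac\lambda{\sqrt\delta}\,Z .
\end{equation}
In view of \eqref{approx}, this is a perturbation of the Toda oscillator
\begin{equation}\label{toda}
P'=1-Z,\qquad Z'=PZ .
\end{equation}
In the variables $(P,\log Z)$ the system \eqref{toda} is Hamiltonian, with the convex energy $H=P^2/2+g(Z)$. Each level $H=E>0$ is a periodic orbit. We denote the time average on it by $[\,\cdot\,]_E$, and let $[\,\cdot\,]_0$ be evaluation at the rest point $(0,1)$. Averaging the derivatives of $P$, $P^2$ and $P(Z-1)+P^3/3$, we find
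\begin{equation}\label{orb}
[1-Z]_E=[(1-Z)P]_E=0,\qquad[(1-Z)^2]_E=[P^2]_E=:S(E).
\end{equation}

\begin{proposition}\label{sustain}
Let $E^*>0$, and let $\varphi$ be a bounded continuous function on $\R\times(0,\infty)$ such that $[(1-Z)\varphi]_E-DS(E)$ has the sign of $E^*-E$ for all $E>0$. Consider the feedback
$$
u=u^\circ+\delta\big(\varphi(P,Z)+\varphi_0\big)\hat u,
$$
where $\varphi_0=o(1)$ is a constant, and suppose that it is nonnegative. Then, as $\omega\to0$ and uniformly for $t_f\ge\rho^{-3}$, its trajectories satisfy $N=0$, $m=O(\delta^2)$, $\av\lambda=o(\delta^2)$ and
$$
\av{\phi(P,Z)}\to[\phi]_{E^*}
$$
for every continuous $\phi$ with $|\phi|\lesssim1+P^2$.
\end{proposition}

\begin{proof}
Here constants may depend on $\varphi$. For small $\omega$ the feedback is continuous with values in $K$, so trajectories exist by Peano's theorem. We have $\bp=\delta(\varphi+\varphi_0)$, $N=0$, $|\psi|\lesssim\delta$ and $m\lesssim\delta^2$.

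By Remark \ref{smallpsi}, $\dot\cL\le-c\delta\min\{\cL,1\}$ wherever $\cL\ge C\delta$. Fix a large $L_2>E^*$ and let $t_0$ be the first time at which $W=L_2\delta$. Then $t_0\lesssim|\log\delta|/\delta$, and $W\lesssim\delta$ for $t\ge t_0$. From that time on, $(P,Z)$ stays in a fixed compact subset of $\R\times(0,\infty)$. In particular $|\av\lambda|\lesssim|\log\delta|/t_f=o(\delta^2)$.

By \eqref{Wdot}, $|\dot W|\lesssim\delta$ at all times. Hence $t_0\gtrsim1/\delta$, and
$$
(y^2+\delta Z)(t')\lesssim\delta(1+t-t')\qquad\text{for }t\ge t_0,\ 0\le t'\le t .
$$
The variation of constants formula in \eqref{zeta} gives $|\zeta(t')|^2\lesssim\exp(-ct')+\delta(1+t-t')$. Applied to \eqref{xi} and to the equation for $\tx$, it then gives $|\xi(t)|+|\tx(t)|\lesssim\delta$. Thus $\Delta\lesssim\sqrt\delta$ for $t\ge t_0$, and $\cR=o(\delta)$ by \eqref{R}. So for $t\ge t_0$ the pair $(P,Z)$ solves \eqref{toda} up to uniform errors $o(1)$, and
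$$
W/\delta=H(P,Z)+o(1),\qquad(W/\delta)'=\sqrt\delta\,\big((1-Z)\varphi-DP^2+o(1)\big).
$$

On bounded ranges of energy the periods of \eqref{toda} are bounded above and away from zero. If $H=E>0$ at some time, then by Gronwall's lemma the trajectory follows the orbit of energy $E$ for one period, up to $o(1)$. During that period $W/\delta$ changes at the mean rate
$$
\sqrt\delta\,\big([(1-Z)\varphi]_E-DS(E)+o(1)\big).
$$
Fix a neighborhood of $E^*$ and let $\omega$ be small. Starting from $L_2$, the sign condition forces $W/\delta$ to lie in that neighborhood at all times after $O(\delta^{-1/2})$ periods. The whole transient lasts $O(|\log\delta|/\delta)$ in the time $t$, and $P^2\lesssim1/\delta$ during it. It is therefore negligible in the averages, and the conclusion follows period by period.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{unsteady}
Let the data be as in Section 2, and suppose that $\kappa<1$ or that only the first class transmits. For every $\eta>0$ there are $\omega_0,c_\eta>0$ such that, if $\delta+\ep\le\omega_0$ and $\ep\ge(1+\eta)\ep_*$, then
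$$
V(t_f)\le t_f\,(j^\circ-c_\eta\rho^2)\qquad\text{for all }t_f\ge\rho^{-3}.
$$
In particular, the turnpike property fails.
\end{theorem}

\begin{proof}
Let $\chi_*(E)=(2-E/E^*)^+$. If $\kappa<1$, take $\varphi=\chi_*(H)D(1-Z)$, with $E^*$ so small that $|\varphi|\le D^2/(1-\kappa)$. In the other case take $E^*=1$ and $\varphi=\chi_*(H)D(1-Z+P)$. In both cases the feedback with $\varphi_0=0$ is nonnegative for small $\omega$, and by \eqref{orb}
$$
[(1-Z)\varphi]_E-DS(E)=(\chi_*(E)-1)\,DS(E).
$$
So Proposition \ref{sustain} applies. Write $S=S(E^*)$. By \eqref{excess}, together with \eqref{I} or \eqref{Iexact}, the quantity $(J/t_f-j^\circ)/(\bC\delta^2)$ equals
$$
D^2S+o(1)-\frac\ep\delta\big((1-\kappa)S+o(1)\big)\quad\text{or}\quad
2D^2S+o(1)-\frac{2\ep}{\sqrt\delta}\big(DS+o(1)\big),
$$
respectively. For small $\omega$ both are at most $-\eta D^2S/2$.
\end{proof}

\section{The optimal waves}

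In this section $\kappa<1$, the vector $a$ is fixed and $\rho\to0$. The ratio $\ep/\delta$ then has the limit
$$
\alpha=\frac{a\cdot\tau}{2\bC\,TR_0(R_0-1)},
$$
computed with the original constants of Section 2. We assume that $\alpha>D^2/(1-\kappa)$, which places us above the threshold.

\subsection{The limit problem}
By \eqref{II}, a control $u=\delta v\hat u$ can hold the energy at the level $E$ only if, in the limit,
\begin{equation}\label{bal}
v\ge0,\qquad[(1-Z)v]_E=DS(E).
\end{equation}
For $E>0$ the function $b\mapsto[(1-Z)(\alpha+b(1-Z))^+]_E$ is continuous and strictly increasing on $[0,\infty)$. It vanishes at $0$, is unbounded and is at most $bS(E)$. Hence there is a unique $b(E)\ge D$, continuous in $E$, such that
$$
v_E(Z)=\big(\alpha+b(E)(1-Z)\big)^+
$$
satisfies \eqref{bal}. We put $b(0)=D$. Completing the square, for all $v\ge0$ we have
\begin{equation}\label{proj}
(v-\alpha)^2-2b(E)(1-Z)v\ge(v_E-\alpha)^2-2b(E)(1-Z)v_E+(v-v_E)^2 .
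\end{equation}
Thus $v_E$ minimizes $[(v-\alpha)^2]_E$ under \eqref{bal}. It remains to minimize the continuous function of one variable
$$
\Phi(E)=[(v_E-\alpha)^2]_E-\alpha(1-\kappa)S(E),\qquad E\ge0 .
$$

\begin{proposition}\label{limit}
The set $\cM$ of minimizers of $\Phi$ is a nonempty compact subset of $(0,\infty)$, and $\min\Phi<0$. For $E\in\cM$, the function $v_E$ vanishes on an arc of the orbit $H=E$ around the maximum of $Z$.
\end{proposition}

\begin{proof}
Let $A(E)$ be the area of $\{H\le E\}$ in the $(P,\log Z)$ plane. The period is $dA/dE$, and the integral of $P^2$ over a period is $A$. Hence $S=A/(dA/dE)$. By the Brunn--Minkowski inequality $\sqrt A$ is concave, which gives $dS/dE\ge1/2$.

From \eqref{bal} we get $[v_E]_E\ge DS$. Therefore
$$
\Phi\ge\big((DS-\alpha)^+\big)^2-\alpha(1-\kappa)S,
$$
and $\Phi\to\infty$ as $E\to\infty$.

Let $Z_+(E)$ be the maximum of $Z$ on the orbit, and let $E_c=g(1+\alpha/D)$. For $E\le E_c$ we have $b(E)=D$, and $\Phi=(D^2-\alpha(1-\kappa))S$ decreases strictly from $0$. For $E>E_c$ the function $D(Z_+(E)-Z)$ satisfies \eqref{bal}, so
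$$
\Phi(E)\le\big(D^2-\alpha(1-\kappa)\big)S(E)+D^2\big(Z_+(E)-Z_+(E_c)\big)^2 .
$$
The last term is $O((E-E_c)^2)$, so $\Phi(E)<\Phi(E_c)$ for $E$ slightly above $E_c$. Thus $\cM\subset(E_c,\infty)$. For $E\in\cM$ we then have $Z_+(E)>1+\alpha/D\ge1+\alpha/b(E)$, which proves the last claim.
\end{proof}

\subsection{Convergence of the optimal solutions}

\begin{theorem}\label{shape}
Let the data be as in Section 2, with $\kappa<1$, and let $a$ be fixed with $\alpha>D^2/(1-\kappa)$.
\begin{enumerate}
\item As $\rho\to0$, uniformly for $t_f\ge\rho^{-3}$,
$$
V(t_f)/t_f=j^\circ+\bC\delta^2\big(\min\Phi+o(1)\big).
$$
\item For every $\eta>0$ there is $\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and $t_f\ge\rho^{-3}$, and take any optimal solution. For all $t\in[0,t_f]$ outside a set of measure at most $\eta t_f$, there is a solution $(\tilde P,\tilde Z)$ of \eqref{toda} with energy $E\in\cM$ such that
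$$
\int_0^{1/\eta}\Big(\Big|\frac{s-s^\circ}{s^\circ\sqrt\delta}-\tilde P\Big|+\sum_{i=1}^n\Big|\frac{x_i}{x_i^\circ}-\tilde Z\Big|+\Big|\frac u\delta-v_E(\tilde Z)\hat u\Big|\Big)\,d\theta\le\eta,
$$
where $s,x,u$ are evaluated at the time $t+T\theta/\sqrt\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to consider a sequence of optimal solutions with $\rho\to0$ and $t_f\ge\rho^{-3}$, and to prove the assertions along a subsequence. For any control put $v=(\ep+\bp)/\delta\ge0$. By \eqref{excess} and \eqref{I},
\begin{equation}\label{red}
\frac{J/t_f-j^\circ}{\bC\delta^2}=\Big\|v-\frac\ep\delta\Big\|^2+\frac N{\delta^2}-\alpha(1-\kappa)\|P\|^2-\frac{2\ep}{\delta^2}\av\lambda+o\Big(\frac m{\delta^2}\Big).
\end{equation}

\smallskip
{\bf Upper bound.} Choose $E^*\in\cM$ and let $\chi_*$ be as in the proof of Theorem \ref{unsteady}. Apply Proposition \ref{sustain} with $\varphi=\chi_*(H)v_H(Z)-\alpha$ and $\varphi_0=\alpha-\ep/\delta$. The feedback is $\delta\chi_*(H)v_H(Z)\hat u\ge0$, and the sign condition holds by \eqref{bal}. For this control \eqref{red} tends to $\Phi(E^*)$. Hence along the optimal solutions the upper limit of \eqref{red} is at most $\min\Phi$.

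\smallskip
{\bf Compactness.} Along the optimal solutions let $U=\|\psi\|^2/\delta^2$, so that $m/\delta^2\lesssim U+1$. Since $\omega\asymp\delta$, Proposition \ref{tails} gives $\av{P^4}\lesssim\|P\|^2+U+1$, and hence $\av{P^4}\lesssim U+1$. As $\av\lambda\le C/t_f$, the upper bound and \eqref{red} imply
$$
U\lesssim\sqrt{U+1}+o(U+1).
$$
Thus $m\lesssim\delta^2$, and $\av{P^4}$, $\|Z\|$ and $\|v\|$ are bounded. Along a subsequence, the law of $(P,Z,v)$ at a uniformly distributed time converges weakly to a probability measure $\mu$ on $\R\times[0,\infty)^2$.

By \eqref{approx} and Proposition \ref{second},
\begin{equation}\label{L1}
\av{|\hr-f-(1-Z)|}+\av{|\lambda/\sqrt\delta-P|}\lesssim\sqrt\delta .
\end{equation}
Averaging the derivative of $\phi(P,Z)$ along \eqref{scaled} and passing to the limit, we get
$$
\int\big((1-Z)\,\partial_P\phi+PZ\,\partial_Z\phi\big)\,d\mu=0\qquad\text{for all }\phi\in C^1_c(\R\times[0,\infty)).
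$$
The flow of \eqref{toda} is complete on the closed half plane, so the $(P,Z)$ marginal of $\mu$ is invariant under it. On $\{Z=0\}$ the flow is a translation, and this line therefore has no mass. Let $\mu_E$ be the conditional law of $\mu$ given $H=E$. For almost every $E$, its $(P,Z)$ marginal is $[\,\cdot\,]_E$.

\smallskip
{\bf Lower bound.} Let $\phi\in C_c([0,\infty))$. Multiply \eqref{II} by $\phi(W/\delta)/\delta$ and average. The left side gives $O(1/(\delta t_f))$, and $\av{|\cR|}/\delta\to0$. By \eqref{W},
$$
W/\delta-H=O\big(\sqrt\delta\,|P|^3+|\zeta|^2\big),
$$
which tends to $0$ in mean. Where $\phi(W/\delta)$ or $\phi(H)$ is nonzero, $P$ and $Z$ are bounded, and $v$ is uniformly integrable. Hence
$$
\int\phi(H)\big((1-Z)(v-\alpha)-DP^2\big)\,d\mu=0 .
$$
By \eqref{orb}, $\int(1-Z)v\,d\mu_E=DS(E)$ for almost every $E$. Integrating \eqref{proj} with respect to $\mu_E$, and then over $E$, we obtain
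$$
\int\big((v-\alpha)^2-\alpha(1-\kappa)P^2\big)\,d\mu\ge\int\Big(\Phi(H)+\big(v-v_H(Z)\big)^2\Big)\,d\mu .
$$
The first term of \eqref{red} is lower semicontinuous under weak convergence, and $\|P\|^2$ converges because $\av{P^4}$ is bounded. Comparison with the upper bound proves (1). It also shows that $N/\delta^2\to0$, and that $H\in\cM$ and $v=v_H(Z)$ hold $\mu$-almost everywhere.

\smallskip
{\bf Trajectories.} Let $\tilde v$ be a continuous function with compact support in $\R\times(0,\infty)$ which equals $v_H(Z)$ where $H\in\cM$. We have just shown that $\av{|u/\delta-\tilde v(P,Z)\hat u|}\to0$. The vector $\hat x=x/F^\circ-Z\tau$ solves
$$
\dot{\hat x}=M\hat x+(f-Z)\e_1-\lambda Z\tau/T=M\hat x+O(Z\Delta),
$$
so $\av{|\hat x|}\lesssim\sqrt\delta+1/(\delta t_f)\to0$.

Consider these two errors and those in \eqref{L1}. By Fubini's theorem and Markov's inequality, their integrals over the window $0\le\theta\le1/\eta$ starting at $t$ tend to $0$ uniformly, outside a set of times $t$ of measure $o(t_f)$. The same holds for the distance of $(P,Z)(t)$ from the compact set $\{H\in\cM\}$. Take the solution of \eqref{toda} issued from a nearest point of this set. By \eqref{scaled} and Gronwall's lemma it is uniformly close to $(P,Z)$ on the window, and (2) follows.
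\end{proof}

\begin{remark}[The benefit of oscillating]\label{gain}
Taylor's formula at $u^\circ$ gives $j(0)-j^\circ=\bC\ep^2(1+o(1))$. Under the assumptions of Theorem \ref{shape}, the ratio of the optimal saving to the saving at the best equilibrium therefore satisfies
$$
\frac{j(0)-V(t_f)/t_f}{j(0)-j^\circ}\to1-\frac{\min\Phi}{\alpha^2}\le k^2<4,\qquad\text{where }k=1+\frac{1-\kappa}{2D}.
$$
Indeed $DS\le[v_E]_E$, so $\Phi-\alpha^2\ge[v_E]_E^2-2k\alpha[v_E]_E\ge-k^2\alpha^2$.

The bound $k^2$ is attained in the limit $\alpha\to\infty$. To see this, note that as $E\to\infty$ the period is at least $2\sqrt{2E}$, the time per period spent in a strip $|\log Z|\le L$ tends to $0$, and $[Z]_E=1$. Hence $Z\to0$ in probability on the orbit. It now suffices to choose $E$ with $DS(E)=k\alpha$, and to use in \eqref{bal} a multiple of the indicator function of $\{Z<1\}$.
\end{remark}

\section{Examples}

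Consider two successive classes with mean durations $\tau_1$ and $\tau_2$, and let $p\in(0,1]$ be the share of $R_0$ due to the second one. Then
$$
T=\tau_1+p\tau_2,\qquad1-\kappa=\frac{2p\tau_2\big(\tau_1-(1-p)\tau_2\big)}{T^2}.
$$
The three regimes thus occur already for $n\le2$.
\begin{itemize}
\item In the SEIRS model $p=1$, and $\ep_*=D^2\delta T^2/(2\tau_1\tau_2)$.
\item In the SIRS model with recovery rate $\gamma$, $\ep_*=R_0\sqrt{\rho/(\gamma(R_0-1))}$.
\item If a short acute stage is followed by a long and less infectious one, so that $(1-p)\tau_2>\tau_1$, then $\kappa>1$. The turnpike property holds for all small $\rho$ and $\ep$.
\end{itemize}
For instance, let $R_0=3$, $T=5$ days and $1/\rho=1000$ days, so that $\delta=0.01$. Then $\ep_*=15\%$ for the SIRS model, and $\ep_*\approx3.1\%$ for the SEIRS model with $\tau_1=\tau_2$. In the latter the factor $k^2$ of Remark \ref{gain} is $1.44$. These numbers only evaluate the leading order formulas, since we have not estimated $\omega_0$.

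\section{Conclusions and perspectives}

For slow waning and weak control, we have determined when the global minimizers of \eqref{sys}--\eqref{J} stay at the best equilibrium. The answer covers all models of Section 2 with $\kappa\ne1$, as well as those in which only the first class transmits. To leading order, the structure of the model enters the threshold for $\ep$ only through $R_0$ and two moments of the generation time. For $\kappa<1$ and a fixed cost above the threshold, the optimal policy sustains waves although the problem is autonomous and the cost is strictly convex in the control.

Some questions are left open. They include the remaining models with $\kappa=1$, the uniqueness of the minimizer of $\Phi$, and the convergence of optimal solutions to an exactly periodic orbit for fixed $\rho$. It would also be interesting to allow births and deaths, and nonlinear costs of infection.

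\end{document}
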